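# Optimal Classification for Every Kernel Using Random Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perceptron and the support vector machine (SVM) satisfy the same margin bound, and Freund and Schapire asked for a theory that accounts for the better performance of SVM. We separate the two algorithms by comparing each with the best possible learner for the kernel in use. For data of radius $R$ and margin $\gamma$, the expected error of the perceptron can exceed the optimal rate by a factor of order $(R/\gamma)^2$, with or without voting and for any number of epochs. For SVM the factor is at most of order $\log\log(R/\gamma)$. This is tight, so SVM is not optimal either. We then show that a one-line change makes it optimal: each example is required to have a margin drawn uniformly at random. The resulting algorithm solves one quadratic program, has no parameters, and outputs a single hyperplane. For every kernel, domain and margin, it attains the optimal rate up to a universal constant, both in expectation and with high probability.

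## 1 INTRODUCTION

The usual justification for support vector machines is a bound on their error that does not involve the dimension. If the instances have length at most $R$ and are separable with margin $\gamma$, then the expected error after $m$ examples is of order at most $(R/\gamma)^2/m$ [16]. Freund and Schapire [7] proved a bound of the same order for the far simpler voted perceptron. Yet on handwritten digits, with the same kernel, their algorithm had an error of 1.6% against 1.1% for SVM. They left the explanation of this gap as an open problem.

Later work made the two algorithms look even more alike. Hanneke and Kontorovich proved the high-probability bound $O(((R/\gamma)^2+\ln(1/\delta))/m)$ for the perceptron run to convergence [9] and for SVM [10]. If the instances can be anywhere in a ball of infinite dimension, no learner does better.

However, the instances produced by a kernel do not fill a ball. They lie in a much thinner set $X$, which we call the *domain*. The difficulty of learning on $X$ is measured by the largest number $d$ of its points that can be labeled in all possible ways with margin $\gamma$. For $d\ge2$, the best expected error that can be guaranteed is of order $d/m$. For the Gaussian kernel on a fixed Euclidean ball, $d$ is polylogarithmic in $1/\gamma$, whereas $(R/\gamma)^2=1/\gamma^2$.

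The rate $d/m$ is attained by the one-inclusion algorithm of Haussler, Littlestone and Warmuth [11], as adapted to partial concepts by Alon et al. [2]. Aden-Ali et al. [1] give a high-probability version. These methods orient a graph that may be exponentially large, and they do not produce a hyperplane. Optimal rates have also been reached by voting over many subsamples [8], and in boosting, for an analogue of $d$ [5].

For a single hyperplane, less is known. The bounds of Shawe-Taylor et al. [15] use $d$ at a smaller margin and lose a factor of $\log^2m$. Those of Sabato, Srebro and Tishby [13] adapt to the covariance of the data but decrease as $1/\sqrt m$. SVM is known to be optimal in the two extreme cases: on a ball of infinite dimension [10], and, by a theorem of Bousquet et al. [3], in finite dimension with no margin assumption.

In this paper, we determine how far each algorithm can be from the rate $d/m$. The perceptron can lose the entire factor $(R/\gamma)^2$. SVM loses a factor of order at most $\log\log(R/\gamma)$, and there are domains on which it does lose this much. We also introduce the *random-margin* algorithm, which loses only a constant. As far as we know, it is the first efficient algorithm that outputs a hyperplane and is proved optimal on every domain. Its analysis rests on a determinant inequality for the support vectors of a randomly perturbed quadratic program.

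Section 2 presents the algorithm. Section 3 analyzes it, for inseparable as well as separable data. Section 4 discusses kernels and sparsity. Section 5 proves the bounds for SVM and the perceptron, and Section 6 lists what remains open.

## 2 THE ALGORITHM

Instances $x$ belong to a subset $X$ of a separable real Hilbert space, and labels $y$ belong to $\{-1,+1\}$. We write $z=yx$. As in [7], hyperplanes pass through the origin. The error of a vector $w$ is $\mathrm{err}(w)=\Pr[w\cdot z\le0]$.

The margin of a sample $S$ is $\gamma(S)=\max_{\|u\|=1}\min_i u\cdot z_i$, and $S$ is *separable* if this is positive. A distribution *has margin $\gamma$ on $X$* if its instances lie in $X$ and some unit vector $u$ satisfies $u\cdot z\ge\gamma$ almost surely.

SVM returns the shortest $w$ such that $w\cdot z_i\ge1$ for all $i$. The random-margin algorithm, shown in Figure 1, replaces each of these ones by a random *target*.

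> **Training**
>
> Input: a separable sample $\langle(x_1,y_1),\dots,(x_m,y_m)\rangle$.
>
> - Draw $t_1,\dots,t_m$ independently and uniformly from $(0,1)$.
> - Output the shortest $w$ such that $y_i(w\cdot x_i)\ge t_i$ for all $i$.
>
> **Prediction**
>
> On an instance $x$, predict $\mathrm{sign}(w\cdot x)$.

Figure 1: The random-margin algorithm.

We will repeatedly use the standard optimality conditions for these programs. A feasible $w$ is the solution if and only if $w=\sum_i\alpha_iz_i$, where $\alpha_i\ge0$ for all $i$ and $\alpha_i=0$ unless constraint $i$ is tight.

The reason for randomizing is roughly the following. When the target of a support vector is raised, its coefficient grows at rate $1/h^2$, where $h$ is its distance from the span of the other support vectors. The coefficients never sum to more than $1/\gamma^2$. So a support vector whose target could have been much higher must typically be far from the span of the others. A set of such points is close to being shattered, and therefore cannot have many more than $d$ elements.

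## 3 ANALYSIS

The analysis has three parts. First, we express $d$ in geometric terms. Second, we fix the sample and count the support vectors with low targets. Third, we convert this count into bounds on the error.

### 3.1 SHATTERING AND WIDTHS

Let $d(X,\gamma)$ be the largest size of a subset of $X$ on which every labeling has margin at least $\gamma$. The *width* $\rho_k(X)$ is the infimum, over subspaces $V$ of dimension at most $k$, of $\sup_{x\in X}\mathrm{dist}(x,V)$. Thus $\rho_0(X)$ is the radius $R$. For finite $X$ the infimum is attained. Define

$$\Gamma(X,\gamma)=\min_{k\ge0}\left\{2k+\frac{\rho_k(X)^2}{\gamma^2}\right\}.$$

For a separable sample $S$, we write $\Gamma(S)$ for this quantity evaluated at the instances of $S$ and the margin $\gamma(S)$.

This is a worst-case counterpart of the margin-adapted dimension of Sabato, Srebro and Tishby [13]. The following comparison uses familiar tools; see [12, 13] for related arguments.

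**Theorem 1** *For every finite set $X$ and every $\gamma>0$,*

$$d(X,\gamma)\le\Gamma(X,\gamma)\le8\,d(X,\gamma)+6.$$

**Proof:** Suppose that every labeling of $x_1,\dots,x_s$ has margin at least $\gamma$. Labeling by the signs of $c\in\mathbb R^s$ shows that $\|\sum_ic_ix_i\|\ge\gamma\|c\|_1$.

Let $V$ attain $\rho=\rho_k(X)$, and let $p_i$ be the component of $x_i$ orthogonal to $V$. Let $\Pi$ be the orthogonal projection onto $\{c:\sum_ic_ix_i\perp V\}$, a space of dimension at least $s-k$. Take $c=\Pi\sigma$ for a uniformly random sign vector $\sigma$. Then $\mathrm E\|c\|_1\ge\mathrm E[c\cdot\sigma]\ge s-k$. Since $c$ has covariance $\Pi\preceq I$,

$$\mathrm E\Big\|\sum_ic_ix_i\Big\|^2=\mathrm E\Big\|\sum_ic_ip_i\Big\|^2\le s\rho^2.$$

Hence $s-k\le\sqrt s\,\rho/\gamma\le s/2+\rho^2/(2\gamma^2)$, which gives the first inequality.

For the second, put $d=d(X,\gamma)$, $s=2d+2$ and $\rho=\rho_{s-1}(X)$. It suffices to show that $\rho^2\le2s\gamma^2$, so suppose otherwise. Then $X$ spans at least $s$ dimensions. Choose $x_1,\dots,x_s\in X$ whose Gram matrix $G$ has the largest determinant. Each $x_i$ is a point of $X$ farthest from the span of the other $s-1$, so its distance $h_i$ from that span is at least $\rho$. Therefore

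$$\mathrm{tr}\,G^{-1}=\sum_ih_i^{-2}<\frac1{2\gamma^2}.$$

The shortest $w$ with $w\cdot x_i=\sigma_i$ for all $i$ has squared length $\sigma^\top G^{-1}\sigma$, whose mean is $\mathrm{tr}\,G^{-1}$. By Markov's inequality, at least $2^{s-1}$ labelings have margin at least $\gamma$.

Sauer's lemma [14] states that a family of more than $\sum_{j\le d}\binom sj$ sign vectors takes all possible values on some $d+1$ coordinates. This sum is less than $2^{s-1}$, so we contradict the definition of $d$. ■

In particular, $\Gamma(S)\ge1$ for every nonempty separable sample.

### 3.2 COUNTING THE SUPPORT VECTORS

In this subsection we fix a separable sample $S$ of size $m$ and margin $\gamma$. Only the targets are random.

It will be useful to allow other target distributions. Let $t_i=\psi(\xi_i)$, where the $\xi_i$ are independent exponential variables of mean one. Here $\psi:(0,\infty)\to(0,1)$ is a continuously differentiable bijection with $0<\psi'\le1$. We call $\theta_i=\psi'(\xi_i)$ the *weight* of example $i$. Figure 1 is the case $\psi(\xi)=1-e^{-\xi}$, in which $\theta_i=1-t_i$.

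We first dispose of degenerate targets. For a nonempty index set $A$ whose vectors $z_i$ are linearly independent, let $G_A$ be their Gram matrix. Let $C_A$ be the open set of target vectors $t$ such that

- all coordinates of $\alpha_A=G_A^{-1}t_A$ are positive, and
- $w=\sum_{i\in A}\alpha_iz_i$ satisfies $w\cdot z_j>t_j$ for every $j\notin A$.

On $C_A$, this $w$ is the solution and $A$ is the set of tight constraints. So the sets $C_A$ are disjoint.

They also cover almost every $t$. Indeed, by Carathéodory's theorem for cones, the solution is a positive combination of linearly independent vectors whose constraints are tight. If $A$ indexes these vectors and $t\notin C_A$, then some $t_j$ with $j\notin A$ equals a fixed linear function of $t_A$. This confines $t$ to finitely many hyperplanes.

Thus the set $A$ of *support vectors* and the coefficient vector $\alpha$, extended by zeros, are almost surely well defined. If $u$ is a unit vector attaining the margin, then $u/\gamma$ is feasible. Hence $\gamma\sum_i\alpha_i\le u\cdot w\le\|w\|\le1/\gamma$, that is,

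$$\sum_i\alpha_i\le1/\gamma^2.\tag{1}$$

Let $\Theta_A$ be the diagonal matrix of the weights of the support vectors, and let

$$M=\Theta_A^{1/2}G_A^{-1}\Theta_A^{1/2}.$$

The next theorem is the heart of the analysis. Its proof is a change of variables in the noise. A change of variables of a similar kind was used by Chaudhuri, Monteleoni and Sarwate [4] to prove privacy guarantees. The diagonal of $G_A^{-1}$ appears in the span bounds of Vapnik and Chapelle [17].

**Theorem 2** *For every $\lambda\ge0$,*

$$\mathrm E\det(I+\lambda M)\le e^{\lambda/\gamma^2}.$$

**Proof:** Let $\Omega$ be the set of $\xi\in(0,\infty)^m$ whose targets lie in some $C_A$. It is open and has full measure. The map

$$\Phi(\xi)=\xi+\lambda\alpha$$

is continuously differentiable on $\Omega$ and takes values in $(0,\infty)^m$.

We claim that $\Phi$ is injective. Consider two points $\xi,\xi'$ with targets $t,t'$, solutions $w,w'$ and coefficients $\alpha,\alpha'$. Tightness gives $\alpha\cdot t=\|w\|^2$, and feasibility of $w'$ gives $\alpha\cdot t'\le w\cdot w'$. The same holds with the two points exchanged, so

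$$(\alpha-\alpha')\cdot(t-t')\ge\|w-w'\|^2\ge0.$$

If $\Phi(\xi)=\Phi(\xi')$, it follows that

$$\sum_i(\xi_i-\xi_i')(t_i-t_i')=-\lambda(\alpha-\alpha')\cdot(t-t')\le0.$$

Since $\psi$ is strictly increasing, this forces $\xi=\xi'$.

The Jacobian matrix of $\Phi$ has the block $I+\lambda G_A^{-1}\Theta_A$ on the coordinates in $A$, and is the identity on the others. Its determinant is $\det(I+\lambda M)$. Changing variables gives

$$1\ge\int_{\Phi(\Omega)}e^{-\sum_i\zeta_i}\,d\zeta=\mathrm E\left[e^{-\lambda\sum_i\alpha_i}\det(I+\lambda M)\right],$$

and Eq. (1) completes the proof. ■

To use this theorem, we show that many vectors near a small subspace must have a large inverse Gram matrix.

**Lemma 3** *Let $G$ be the Gram matrix of $s$ linearly independent vectors, all within distance $\rho$ of a subspace of dimension at most $k$. Then*

$$s\le2k+\rho^2\,\mathrm{tr}\,G^{-1}\qquad\text{and}\qquad2^{s-2k}\le\det(I+\rho^2G^{-1}).$$

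**Proof:** We may assume $s>k$, so that $\rho>0$. Splitting the vectors along the subspace and its complement gives $G=G'+G''$. Both parts are positive semidefinite, $G'$ has rank at most $k$, and $\mathrm{tr}\,G''\le s\rho^2$.

The $s-k$ smallest eigenvalues of $G$ sum to at most the trace of $G$ on any subspace of dimension $s-k$. Taking this subspace inside $\ker G'$ bounds the sum by $s\rho^2$. By Jensen's inequality, for any nonnegative, convex, decreasing $f$, the eigenvalues $g_j$ of $G$ satisfy

$$\sum_jf(g_j/\rho^2)\ge(s-k)\,f\!\left(\frac s{s-k}\right).$$

Apply this to $f(g)=1/g$ and to $f(g)=\log_2(1+1/g)$. Both functions are at least $1/g$ for $g\ge1$. So in both cases the right side is at least $(s-k)^2/s\ge s-2k$. ■

**Theorem 4** *For $0<\theta\le1$, let $J(\theta)=\{i\in A:\theta_i\ge\theta\}$. Then*

$$\mathrm E\sum_{i\in A}\theta_i\le\Gamma(S)\qquad\text{and}\qquad\mathrm E\,2^{|J(\theta)|}\le e^{\Gamma(S)/\theta}.$$

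**Proof:** Let $k$ and $\rho=\rho_k$ attain $\Gamma(S)$, and write $J=J(\theta)$. By the Schur complement formula, the principal submatrix of $G_A^{-1}$ on $J$ satisfies $(G_A^{-1})_{JJ}\succeq G_J^{-1}$. So Lemma 3 gives

$$|J(\theta)|\le2k+\rho^2\sum_{i\in J(\theta)}(G_A^{-1})_{ii}.$$

Integrating over $\theta\in(0,1)$, we get $\sum_{i\in A}\theta_i\le2k+\rho^2\,\mathrm{tr}\,M$. Since $\det(I+\lambda M)\ge1+\lambda\,\mathrm{tr}\,M$, letting $\lambda\to0$ in Theorem 2 gives $\mathrm E\,\mathrm{tr}\,M\le1/\gamma^2$. This proves the first claim.

For the second, eigenvalue interlacing and the same matrix inequality give

$$\det(I+\lambda M)\ge\det(I+\lambda M_{JJ})\ge\det(I+\lambda\Theta_J^{1/2}G_J^{-1}\Theta_J^{1/2}).$$

The last determinant equals $\det(I+\lambda G_J^{-1/2}\Theta_JG_J^{-1/2})$, which is at least $\det(I+\lambda\theta G_J^{-1})$. Take $\lambda=\rho^2/\theta$. Lemma 3 and Theorem 2 yield

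$$\mathrm E\,2^{|J|}\le4^ke^{\rho^2/(\theta\gamma^2)}\le e^{\Gamma(S)/\theta}.\qquad\blacksquare$$

### 3.3 CONVERTING COUNTS TO ERROR BOUNDS

Theorem 4 allows many support vectors with targets close to one. This does no harm, because a misclassified test example would become a support vector whatever its target.

The first bound below follows from a weighted leave-one-out argument. The second adapts the block argument of Bousquet et al. [3], in the data-dependent form of Hanneke and Kontorovich [9], to the examples with low targets.

**Theorem 5** *Suppose the examples are i.i.d. and every finite sample is almost surely separable. Let $S_n$ denote the first $n$ examples, and let $w$ be the output of Figure 1 on $S_m$. Then*

$$\mathrm E\,\mathrm{err}(w)\le\frac{2\,\mathrm E\,\Gamma(S_{m+1})}{m+1}.$$

*Moreover, for $0<\delta<1$, with probability at least $1-\delta$ over the sample and the targets,*

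$$\mathrm{err}(w)\le\frac{48\,\Gamma(S_m)+32\ln(2/\delta)}m.$$

**Proof:** Give example $m+1$ an independent target, and let $A$ be the set of support vectors for all $m+1$ examples. If $m+1\notin A$, then the solutions for $m$ and $m+1$ examples coincide, so $w\cdot z_{m+1}>0$. Thus a mistake on example $m+1$ implies $m+1\in A$. The mistake is independent of $\theta_{m+1}$. By symmetry and Theorem 4,

$$\mathrm E[\theta_{m+1}]\cdot\mathrm E\,\mathrm{err}(w)\le\mathrm E\big[\theta_{m+1}\mathbf 1\{m+1\in A\}\big]\le\frac{\mathrm E\,\Gamma(S_{m+1})}{m+1}.\tag{2}$$

Since $\mathrm E\,\theta_{m+1}=1/2$, the first bound follows.

For the second, call an example *low* if its target is at most $1/2$. For $n\ge1$, let

$$\epsilon_n=\frac8m\left(n\ln8+\ln\frac2\delta\right).$$

For each $n\le m/2$, fix a partition of the $m$ indices into $2n$ blocks, each of size at least $m/(4n)$. For a union $U$ of $n$ blocks, let $w_U$ be the solution after the low examples in $U$ are removed.

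Call $U$ *bad* if $\mathrm{err}(w_U)>\epsilon_n$ and yet $w_U$ is correct on all the removed examples. This is impossible if $\epsilon_n\ge1$. Otherwise, condition on the targets and the retained examples. The removed examples are still i.i.d., and their number is binomial with parameters $|U|$ and $1/2$. So $U$ is bad with probability at most

$$(1-\epsilon_n/2)^{|U|}\le e^{-\epsilon_nm/8}=8^{-n}\delta/2.$$

There are at most $4^n$ unions for each $n$. Hence, with probability at least $1-\delta/2$, none is bad.

Now let $n$ be the number of low support vectors of $w$, or $1$ if there are none. If $n\le m/2$, then some union $U$ of $n$ blocks contains no low support vector, and so $w_U=w$. As $w$ is correct on the whole sample and $U$ is not bad, $\mathrm{err}(w)\le\epsilon_n$. If $n>m/2$, this inequality is trivial.

Finally, apply Theorem 4 with $\theta=1/2$ and Markov's inequality, conditionally on the sample. With probability at least $1-\delta/2$, we have $n\ln2\le2\Gamma(S_m)+\ln(2/\delta)$. Substituting into $\epsilon_n$ gives the result. ■

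### 3.4 PUTTING THE PIECES TOGETHER

A sample from a distribution with margin $\gamma$ on $X$ has $\Gamma(S)\le8\,d(X,\gamma)+6$ by Theorem 1. Combining this with Theorem 5 gives our main guarantee.

**Corollary 6** *Let $d=d(X,\gamma)$. For every distribution with margin $\gamma$ on $X$, the random-margin algorithm has expected error at most*

$$\frac{16d+12}{m+1}.$$

*With probability at least $1-\delta$, its error is at most $(384d+288+32\ln(2/\delta))/m$.*

The algorithm is told neither $X$ nor $\gamma$. A learner that knows both can gain only a constant factor, by the standard argument of Ehrenfeucht et al. [6].

To recall it, suppose $2\le d\le m+1$, and label $d$ shattered points at random. Give $d-1$ of them probability $1/(m+1)$ each, and give the remaining probability to the last. Each of the first $d-1$ points is unseen with probability at least $1/e$, and its label is then a fair coin. So for some labeling the expected error is at least $(d-1)/(2e(m+1))$. The same argument with two points shows that a term of order $\ln(1/\delta)/m$ is needed in the second bound.

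For inseparable data we borrow the extension used in Theorem 2 of Freund and Schapire [7]. Fix $\Delta>0$ and give each training instance its own new coordinate, with value $\Delta$. Run Figure 1 on the extended sample, and discard the new coordinates of the output. For a sample $S$, a unit vector $u$ and $\gamma>0$, let

$$D_{u,\gamma}^2=\sum_i\max\{0,\gamma-u\cdot z_i\}^2.$$

**Corollary 7** *For i.i.d. examples from any distribution, this algorithm satisfies both bounds of Theorem 5 with $\Gamma(S)$ replaced by*

$$\inf_{k,u,\gamma}\left\{2k+\frac{(\rho_k^2+\Delta^2)(1+D_{u,\gamma}^2/\Delta^2)}{\gamma^2}\right\},$$

*where $\rho_k$ is the width of the instances of $S$.*

**Proof:** The extension increases each squared width by at most $\Delta^2$. Extend $u$ by setting its $i$th new coordinate to $y_i\max\{0,\gamma-u\cdot z_i\}/\Delta$. The result has squared length $1+D_{u,\gamma}^2/\Delta^2$, and its inner product with every extended $z_i$ is at least $\gamma$. So the extended sample is separable, and the displayed quantity bounds its $\Gamma$.

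The extension treats the examples symmetrically. Also, a solution computed without example $i$ vanishes on the $i$th new coordinate, so its score on that example is unaffected by the extension. The proof of Theorem 5 therefore applies unchanged. ■

When $\Delta^2=\rho_kD_{u,\gamma}$, the expression in braces is

$$2k+\left(\frac{\rho_k+D_{u,\gamma}}\gamma\right)^2.$$

The case $k=0$ is exactly the quantity in the voted-perceptron bound [7, Corollary 4], which has the same leading factor $2/(m+1)$. Our bound may discard the $k$ longest directions of the data at a cost of two each. On the other hand, we must choose $\Delta$ in advance, which the perceptron need not do.

## 4 KERNELS AND SPARSITY

With a kernel $K$, the coefficients of the solution are found by maximizing

$$\sum_it_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK(x_i,x_j)$$

over $\alpha\ge0$. Only the linear term differs from that of SVM. The algorithm of Corollary 7 also adds $\Delta^2$ to the diagonal of the kernel matrix.

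For an example, take the Gaussian kernel on the unit ball of $\mathbb R^n$:

$$K(x,x')=e^{-\|x-x'\|^2/2}=e^{-\|x\|^2/2}e^{-\|x'\|^2/2}\sum_{j\ge0}\frac{(x\cdot x')^j}{j!}.$$

The terms with $j<p$ account for at most $p^n$ features. The remaining features have squared length $e^{-\|x\|^2}\sum_{j\ge p}\|x\|^{2j}/j!\le1/p!$. So $\Gamma\le2p^n+1$ as soon as $p!\ge1/\gamma^2$. For fixed $n$ and small $\gamma$, Theorem 5 gives an expected error of $O(\log^n(1/\gamma)/m)$. Here the bounds in [7, 9, 10] are of order $1/(\gamma^2m)$, and the bound in [3] does not apply.

The cost of a prediction is proportional to the number of support vectors. For SVM this can be $m$ even when $\Gamma(S)\le2$, as the sample $z_i=e_0+e_i$ shows for orthonormal $e_0,\dots,e_m$. A slightly different choice of targets prevents this.

**Corollary 8** *Run Figure 1 with targets $t_i=\xi_i/(1+\xi_i)$. In the setting of Theorem 5, the expected error is at most $4\,\mathrm E\,\Gamma(S_{m+1})/(m+1)$. On every separable sample $S$ of size $m$, with probability at least $1-\delta$, the number of support vectors is at most*

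$$3\,\Gamma(S)\ln^2(2em/\delta).$$

**Proof:** Here $\theta_i=(1+\xi_i)^{-2}$, whose mean is at least $1/4$ by Jensen's inequality. The error bound follows from Eq. (2).

Let $\ell=\ln(2em/\delta)$. With probability at least $1-\delta/2$, every $\xi_i$ is at most $\ell-1$, and then $A=J(\ell^{-2})$. By Theorem 4, with probability at least $1-\delta/2$,

$$|J(\ell^{-2})|\ln2\le\ell^2\,\Gamma(S)+\ln(2/\delta)\le2\ell^2\,\Gamma(S).\qquad\blacksquare$$

## 5 COMPARISON WITH SVM AND THE PERCEPTRON

We now measure the two classical algorithms against the rate $d/m$. Table 1 summarizes the outcome.

| Algorithm | Worst ratio | Upper bound | Lower bound |
|---|---|---|---|
| Voted perceptron, one epoch | $\Theta(r^2)$ | [7, Corollary 4] | Theorem 11 |
| Perceptron (last, vote or average), any number of epochs | $\Omega(r^2)$ | | Theorem 11 |
| SVM | $\Theta(\log\log r)$ | Theorem 9 | Theorem 10 |
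| Random margins | $\Theta(1)$ | Corollary 6 | Section 3.4 |

Table 1: The supremum of $(m+1)\,\mathrm E\,\mathrm{err}/d(X,\gamma)$ as $r\to\infty$. It is taken over all $m$, all $X$ and $\gamma$ with $R/\gamma\le r$, and all distributions with margin $\gamma$ on $X$.

In both lower bounds we label every instance $+1$. This is only for convenience. The algorithms depend on an example only through $yx$, so the labels can be balanced by passing to $X\cup-X$, which has the same widths.

### 5.1 AN UPPER BOUND FOR SVM

An example is a *leave-one-out error* if SVM misclassifies it after training on the rest of the sample. The classical analysis [16] shows that such an example has coefficient at least $1/R^2$. We add a rank argument, which shows that few of these coefficients lie between $4a^2$ and $a$, for any $a$.

**Theorem 9** *On a separable sample $S$ of radius $R$ and margin $\gamma$, the number of leave-one-out errors of SVM is at most*

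$$4\,\Gamma(S)\left(4+\log_2\log_2\frac{2R}\gamma\right).$$

*Consequently, if $X$ has radius $R$ and $d=d(X,\gamma)$, then for every distribution with margin $\gamma$ on $X$ the expected error of SVM is at most*

$$\frac{32d+24}{m+1}\left(4+\log_2\log_2\frac{2R}\gamma\right).$$

**Proof:** Let $k$ and the subspace $V$ attain $\Gamma=\Gamma(S)$, and put $r=R/\gamma$. Rescale the sample so that $\max\{\rho_k,\gamma\}=1$. Then $R\le r$ and $1/\gamma^2\le\Gamma$.

Write the solution as $w=\sum_j\alpha_jz_j$, as in the optimality conditions. Then $\sum_j\alpha_j=\|w\|^2=1/\gamma^2$.

Let $i$ be a leave-one-out error, and let $w_i$ be the solution without it. We have $\alpha_i>0$, since otherwise $w_i=w$. Put

$$b_i=\frac{w-w_i}{1-z_i\cdot w_i},$$

and note that the denominator is at least one. Then $z_i\cdot b_i=1$, and $z_j\cdot b_i\le0$ whenever $j\ne i$ and $\alpha_j>0$.

Since $w$ is feasible for the smaller program, $w_i\cdot(w-w_i)\ge0$. This implies $w\cdot b_i\ge\|b_i\|^2$. Expanding $w$, we obtain

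$$\|b_i\|^2+\sum_{j\ne i}\alpha_j|z_j\cdot b_i|\le\alpha_i.\tag{3}$$

In particular, $\alpha_i\ge1/R^2\ge1/r^2$.

Now fix $a>0$, and suppose that $N$ leave-one-out errors have $4a^2<\alpha_i\le a$. We claim that $N\le8k$. Consider the $N\times N$ matrix, indexed by these errors, with entries

$$W_{ji}=(\alpha_jz_j)\cdot(b_i/\alpha_i).$$

Its diagonal entries are one. By Eq. (3), the other entries of each column have absolute values summing to at most one. So its Frobenius norm satisfies $\|W\|_F^2\le2N$.

Splitting each $z_j$ along $V$ and its complement gives $W=W'+PQ^\top$, where $W'$ has rank at most $k$. The rows of $P$ are the components of the $\alpha_jz_j$ orthogonal to $V$, and the rows of $Q$ are the $b_i/\alpha_i$. Thus $\|P\|_F^2\le Na^2$. By Eq. (3), $\|Q\|_F^2\le\sum_i1/\alpha_i\le N/(4a^2)$.

Let $\Pi$ be the orthogonal projection onto the column space of $W'$. Then

$$N=\mathrm{tr}\,W=\mathrm{tr}(\Pi W)+\mathrm{tr}\big((I-\Pi)PQ^\top\big)\le\sqrt{2kN}+\frac N2,$$

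which proves the claim.

Apply the claim with $a_l=2^{-2^l}/4$ for $l\ge0$. These numbers satisfy $a_0=1/8$ and $a_{l+1}=4a_l^2$. At most $2+\log_2\log_2(2r)$ of them are at least $1/r^2$, and each accounts for at most $8k\le4\Gamma$ errors. At most $8/\gamma^2\le8\Gamma$ further examples have $\alpha_i>1/8$. This proves the first statement.

The expected error is the expected fraction of leave-one-out errors among $m+1$ examples, so the second statement follows from Theorem 1. ■

### 5.2 A LOWER BOUND FOR SVM

Since SVM is optimal in both extreme cases, one might expect the repeated squaring above to be an artifact of the proof. The next theorem shows that it is needed.

**Theorem 10** *For every integer $N\ge1$ there are a finite domain $X$ of radius $R$ and a margin $\gamma$ such that*

$$d(X,\gamma)\le10,\qquad R/\gamma\le2^{2^{7N}},$$

*and the following holds. For every sufficiently large $m$, there is a distribution with margin $\gamma$ on $X$ for which SVM has expected error at least $N/(3m)$.*

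**Proof:** We build a binary tree of depth $N$ with one rare example at each internal node. The rare examples present in the sample will select a path, and SVM will misclassify every missing rare example on that path. We first construct the tree for convex functions in the plane, and then turn the functions into examples.

*Pushing a minimizer.* A *term* is a function $\frac12\max\{0,b-x\cdot v\}^2$ of $v\in\mathbb R^2$. We call $b-x\cdot v$ its *residual*. Let $F$ be $\frac12\|v\|^2$ plus finitely many terms. Then $F$ is 1-strongly convex, and $\nabla F$ is a bijection with Lipschitz constant at most $1+\sum\|x\|^2$.

To *push* $F$ in a unit direction $n$, with force $\eta>0$ and stiffness $L\ge1$, find the point $c$ at which $\nabla F(c)=\eta n$. Then add the term whose residual is

$$\eta/L-L\,n\cdot(v-c).\tag{4}$$

The new term has gradient $-\eta n$ at $c$, so $c$ minimizes the new function. By strong convexity, the minimizer has moved by at most $\eta$, and the minimum has increased by at most $\eta^2/2+\eta^2/(2L^2)\le\eta^2$.

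*The tree.* The internal nodes are the binary strings $\sigma$ of length less than $N$. Number them $1,\dots,2^N-1$ so that the subtree at $\sigma1$ precedes $\sigma$ and the subtree at $\sigma0$ follows it. Let $\phi=2^{-N-1}$, and let the angle $\chi_\sigma$ be $2\phi$ times the number of $\sigma$. Write $n(\chi)=(\cos\chi,\sin\chi)$. Let $B_0=16/\phi$ and $B_{j+1}=B_j^{17}$.

Start with $F_\emptyset=\frac12\|v\|^2$. At a node $\sigma$ of depth $j$, with $B=B_j$, define two functions:

- $F_{\sigma0}$ is obtained by pushing $F_\sigma$ in direction $n(\chi_\sigma)$ with force $B^{-1}$ and stiffness $B^2$. The added term is the *common term* of $\sigma$.
- $F_{\sigma1}$ is obtained by pushing $F_{\sigma0}$ in direction $n(\chi_\sigma+\phi)$ with force $B^{-5}$ and stiffness $B^8$. The added term is the *rare term* of $\sigma$.

All the angles used lie in $(0,1)$. Let $v_\sigma$ minimize $F_\sigma$. By induction, $\nabla F_\sigma$ is $B_j$-Lipschitz.

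Along any path, the forces at depths greater than $j$ sum to at most $4/B_{j+1}\le B^{-8}$. So if $\tau$ extends a child $\sigma'$ of $\sigma$, then

$$\|v_\tau-v_{\sigma'}\|\le B^{-8}.\tag{5}$$

*The displacement at a node.* Fix $\sigma$ and let $h=v_{\sigma1}-v_{\sigma0}$. Put $n=n(\chi_\sigma)$, $n'=n(\chi_\sigma+\phi)$ and $n^\perp=n(\chi_\sigma+\pi/2)$. Note that $\sin\phi\ge8/B$.

Since $\|h\|\le B^{-5}$, the residual $B^{-3}-B^2\,n\cdot h$ of the common term at $v_{\sigma1}$ is nonnegative. Comparing the gradients of $F_{\sigma0}$ at $v_{\sigma1}$ and $v_{\sigma0}$ therefore gives

$$B^{-5}n'=g+B^4(n\cdot h)\,n,\qquad\text{where }\|g\|\le B\|h\|.$$

The inner product with $n^\perp$ shows that $\|h\|\ge B^{-6}\sin\phi\ge B^{-7}$. The inner product with $n$ then shows that

$$B^4|n\cdot h|\le B^{-5}+B\|h\|\le2B^2\|h\|.$$

Hence $|n\cdot h|\le\|h\|/B$ and $|n^\perp\cdot h|\ge\|h\|/2$.

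Suppose $\phi\le|\chi-\chi_\sigma|\le1$. In the expansion

$$n(\chi)\cdot h=\cos(\chi-\chi_\sigma)\,n\cdot h+\sin(\chi-\chi_\sigma)\,n^\perp\cdot h,$$

the first summand has absolute value at most $\|h\|/B$, and the second at least $4\|h\|/B$. Strong convexity gives $n'\cdot h>0$, so $n^\perp\cdot h$ is positive. We conclude that

$$\mathrm{sign}(\chi-\chi_\sigma)\;n(\chi)\cdot h\ge3B^{-8}.\tag{6}$$

*The residuals at a leaf.* Fix $\omega\in\{0,1\}^N$. The terms that do not occur in $F_\omega$ are of two kinds.

The first kind is the rare term of a node $\sigma$ such that $\omega$ extends $\sigma0$. We call it *skipped*. By Eqs. (4), (5) and (6), its residual at $v_\omega$ is at least

$$B^8\,n'\cdot(v_{\sigma1}-v_\omega)\ge B^8(3B^{-8}-B^{-8})=2.$$

The second kind is a term of a node $\tau$ that is not a prefix of $\omega$. Let $\chi$, $\eta$ and $c$ be the angle, force and point of its push. Let $\sigma$ be the longest common prefix of $\tau$ and $\omega$, with $B$ and $h$ as above.

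If $\tau$ extends $\sigma0$, then $\chi\ge\chi_\sigma+\phi$, and by Eq. (5) the vector $v_\omega-c$ is within $2B^{-8}$ of $h$. If $\tau$ extends $\sigma1$, then $\chi\le\chi_\sigma-\phi$, and $v_\omega-c$ is within $2B^{-8}$ of $-h$. In both cases Eq. (6) gives $n(\chi)\cdot(v_\omega-c)\ge B^{-8}\ge\eta$. So the residual at $v_\omega$ is at most zero.

*From terms to examples.* Give each term $i$, with residual $b_i-x_i\cdot v$, its own unit coordinate vector $e_i$. Let $X$ consist of the points

$$z_0=(1,0,0)\qquad\text{and}\qquad z_i=(1-b_i,\;x_i,\;e_i).$$

For a leaf $\omega$, let $\alpha_i=\max\{0,b_i-x_i\cdot v_\omega\}$ if term $i$ occurs in $F_\omega$, and let $\alpha_i=0$ otherwise. Put $w_\omega=(1,v_\omega,\alpha)$. Then $w_\omega\cdot z_0=1$ and

$$w_\omega\cdot z_i=1-(b_i-x_i\cdot v_\omega)+\alpha_i.$$

This score is at most $-1$ for skipped terms. For all other terms it is at least $1$, with equality if $\alpha_i>0$.

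The forces along a path sum to at most $4/B_0$, so

$$\|v_\omega\|^2+\|\alpha\|^2=2F_\omega(v_\omega)\le32/B_0^2=2^{-2N-5}.$$

At most $2N$ of the $\alpha_i$ are nonzero, so $\sum_i\alpha_i\le1$. Also, $\nabla F_\omega(v_\omega)=0$ says that $v_\omega=\sum_i\alpha_ix_i$. Therefore $w_\omega=\alpha_0z_0+\sum_i\alpha_iz_i$, where the sums are over terms and

$$\alpha_0=1-\sum_i\alpha_i+\sum_i\alpha_ib_i=1-\sum_i\alpha_i+\|\alpha\|^2+\|v_\omega\|^2\ge0.$$

By the optimality conditions, $w_\omega$ is the output of SVM on every sample from $X$ that contains $z_0$ and the terms of $F_\omega$, and contains no skipped term.

The leaf $11\cdots1$ skips nothing, so all of $X$ is separable with margin $\gamma=1/2$. Since $\rho_3(X)\le1$, Theorem 1 gives $d(X,\gamma)\le10$.

Every minimizer has length at most one, so a term of stiffness $L$ has $|b_i|\le1+L$ and $\|z_i\|\le5L$. Thus

$$R/\gamma\le10B_{N-1}^8\le B_N=2^{(N+5)17^N}\le2^{2^{7N}}.$$

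*The distribution.* Give each rare example probability $1/m$, and divide the rest equally among the other points of $X$. As $m\to\infty$, those other points all appear with probability tending to one. The events that the rare examples are missing become independent in the limit, each with probability $1/e$.

Define $\omega$ by starting at the root and moving from $\sigma$ to $\sigma1$ if the rare example of $\sigma$ is present, and to $\sigma0$ otherwise. When all the other points appear, SVM outputs $w_\omega$, and it misclassifies one rare example for each zero in $\omega$. The expected number of zeros tends to $N/e>N/3$. ■

Taking $k$ orthogonal copies of $X$ gives $d\le10k$ at margin $1/(2\sqrt k)$. The program splits into $k$ separate programs, so the expected error is at least $kN/(3m)$ for large $m$. Thus the extra factor in Theorem 9 does multiply $d$.

### 5.3 A LOWER BOUND FOR THE PERCEPTRON

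The perceptron starts at $v=0$, makes $T$ passes over the sample in a fixed order, and adds $z_i$ to $v$ whenever $v\cdot z_i\le0$. Freund and Schapire [7] predict with the last vector, with the majority vote of the $mT$ vectors held after each step, or with the average of those vectors. One domain defeats all three rules for every $T$.

**Theorem 11** *For every integer $N\ge1$ there are a finite domain $X$ of radius $R$ and a margin $\gamma$ such that*

$$d(X,\gamma)\le18,\qquad(R/\gamma)^2\le100N,$$

*and the following holds. For every sufficiently large $m$, there is a distribution with margin $\gamma$ on $X$ for which each of the three rules has expected error at least $N/(3m)$. This holds for every $T\ge1$, even if $T$ depends on the sample.*

**Proof:** Let $f,f',e_1,\dots,e_N$ be orthonormal. Put $\beta=1/(2\sqrt N)$ and $\kappa=\beta^2/(2N)$. The domain consists of

$$a=-(1+\kappa)f+\beta f'\qquad\text{and}\qquad b_i=f+\beta e_i\quad(1\le i\le N).$$

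The vector $f+(3/\beta)f'$ has score at least one on each of these points, and its length is at most $4/\beta$. So we may take $\gamma=\beta/4$. Since $R\le5/4$ and $\rho_1(X)\le\beta$, the bounds on $R/\gamma$ and $d$ follow.

Consider a vector $v=pa+\sum_{i\in Q}b_i$, and let $q=|Q|$. With $\epsilon=\kappa(1+\kappa)+\beta^2<1/(2N)$, we have

$$v\cdot a=(p-q)(1+\kappa)+p\epsilon,\qquad v\cdot b_i=q-p(1+\kappa)+\beta^2\,\mathbf 1\{i\in Q\}.$$

After its first step, the perceptron is always in one of three situations.

1. $p=1$ and $q=0$. Then $a$ is classified correctly, and each $b_i$ has score $-(1+\kappa)$. An update leads to situation 2.
2. $p=q\ge1$. Then $a$ and the $b_i$ with $i\in Q$ are classified correctly, and every other $b_i$ has score $-q\kappa$. An update leads to situation 3.
3. $p=q-1$. Then every $b_i$ is classified correctly and $a$ is not. An update leads to situation 2.

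Suppose $b_i$ is missing from the sample. Its score is then at most one at all times. Immediately after any step on $a$, the perceptron is in situation 1 or 2, so the score of $b_i$ is at most $-\kappa$.

Let $s$ be the number of training examples different from $a$. If the last example is $a$ and $s<\kappa(m-s)$, then the last vector, the vote and the average all misclassify $b_i$, whatever the value of $T$.

Give each $b_i$ probability $1/m$, and give $a$ the rest. Since $\mathrm E\,s=N$, the two conditions just stated hold with probability tending to one. Each $b_i$ is missing with probability tending to $1/e>1/3$, and the theorem follows. ■

## 6 CONCLUSIONS AND SUMMARY

The perceptron and SVM have the same guarantee when only the radius and the margin are specified, but they are very far apart once the kernel is taken into account. SVM comes within a doubly logarithmic factor of the optimal rate on every domain. The perceptron can pay for the full radius even when the domain is almost one-dimensional, and neither voting nor further epochs repair this. This gives a worst-case answer to the question of Freund and Schapire. We have run no experiments, and we do not claim that these constructions describe what happens on handwritten digits.

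We also found that maximizing the smallest margin is not the best rule. Random targets remove the remaining factor for all kernels at once. With a small change in their distribution, they also bring the number of support vectors down to $O(d\log^2m)$.

Three questions remain open. The first is whether Theorem 9 has a high-probability version with an additive term of order $\ln(1/\delta)/m$. The second is whether the logarithms in Corollary 8 can be removed by an equally simple algorithm. The third is whether the deterministic targets $t_i=i/m$ work as well as random ones, given that the examples already arrive in random order.
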